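# Linear Convergence of the Continuation Path via a Tilted Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized estimators are often computed by continuation: a solver visits a decreasing grid of regularization parameters and starts each run from the output of the previous one. Ndiaye and Takeuchi found a grid and a stopping rule under which the duality gap of the target problem decreases geometrically. We give a short, self-contained proof of their theorem. The part of the target gap that the stopping rule does not control is exactly the suboptimality of one point for a linearly tilted loss. A single textbook inequality, comparing suboptimality with the squared gradient norm, then yields the rate. The argument also accepts a weaker condition on the grid and every rate parameter in $[0,1]$. An example shows that the remaining dependence on the condition number is sharp.

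## 1 Introduction

A regularized learning problem is usually cheaper to solve when the solution of a nearby problem is at hand. The standard example is the Lasso [10]. For observations $y\in\mathbb R^n$, a design matrix $X\in\mathbb R^{n\times p}$ and a parameter $\lambda>0$, it reads

$$\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 .$$

Its solution is zero for large $\lambda$. Many solvers therefore start there and lower the parameter gradually to the value of interest.

The Lasso solution can be followed exactly [3], but its path may have exponentially many linear pieces [5]. In practice one solves finitely many subproblems approximately, with warm starts [4]. Xiao and Zhang [11] proved a geometric rate for such a scheme under restricted eigenvalue conditions on $X$. Ndiaye and Takeuchi [7, Proposition 1] obtained a rate that is geometric in the number of subproblems, for any design matrix and any convex regularizer, provided that the loss is smooth and strongly convex.

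Their proof, the only one we know of, has several layers. It imports a two-sided warm start bound from [6], which is applied after transferring smoothness and strong convexity to the conjugate of the loss. This bound is combined with a gradient inequality to obtain a lemma on the difference of two consecutive gaps. A further use of the warm start bound turns that difference into a contraction.

**Contributions.** We prove the theorem of [7] from the gradient inequality alone, applied to the loss and to the loss plus a linear function. We need neither regularity estimates for the conjugate nor a lemma on differences of gaps. The resulting statement is slightly stronger: the factor $1-r\nu/\mu$ in the grid condition becomes $1-r$, and the restriction $r\le\mu/\nu$ disappears. Separately, we show that the remaining factor $(\nu/\mu)^2$ cannot be lowered.

**Notation.** The norm $\|\cdot\|$ is Euclidean. The conjugate of a function $h$ is $h^*(s)=\sup_z\{\langle s,z\rangle-h(z)\}$. A *tilt* of $f$ is a function $f+\langle v,\cdot\rangle$ with $v\in\mathbb R^n$. In particular, $f$ is a tilt of itself.

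**Regularity assumption.** Throughout, the loss $f:\mathbb R^n\to\mathbb R$ is differentiable, and there are constants $0<\mu\le\nu$ such that, for all $z,u\in\mathbb R^n$,

$$\frac\mu2\|z-u\|^2\le f(z)-f(u)-\langle\nabla f(u),z-u\rangle\le\frac\nu2\|z-u\|^2 . \tag{A}$$

## 2 Problem Setup

We work in the setting of [7]. Let $\Omega:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be proper and convex. At a parameter $\gamma>0$, the primal and dual objectives are

$$P_\gamma(\beta)=f(X\beta)+\gamma\,\Omega(\beta),\qquad D_\gamma(\theta)=-f^*(-\gamma\theta)-\gamma\,\Omega^*(X^\top\theta),$$

and the duality gap is $\operatorname{Gap}_\gamma(\beta,\theta)=P_\gamma(\beta)-D_\gamma(\theta)$. Adding a constant to $f$ affects neither the hypotheses nor the conclusions below, so we normalize $\inf f=0$.

Fix a target $\lambda>0$. A continuation method produces parameters $\lambda_t>0$ and vectors $\beta_t$ with $\Omega(\beta_t)<\infty$. The dual vectors are rescaled gradients:

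$$g_t=\nabla f(X\beta_t),\qquad \theta_t=-\frac{g_t}{\alpha_t},\qquad \zeta_t=-\lambda_t\theta_t=\frac{\lambda_t}{\alpha_t}\,g_t . \tag{1}$$

Here $\alpha_t\ge\lambda_t$ is any scalar for which $\Omega^*(X^\top\theta_t)<\infty$. For the $\ell_1$ norm, the usual choice is $\alpha_t=\max(\lambda_t,\|X^\top g_t\|_\infty)$.

By strong convexity, there is a unique point

$$u_t=\operatorname*{argmin}_{z}\ \{f(z)+\lambda_t\langle\theta_t,z\rangle\},\qquad\text{and it satisfies}\quad\nabla f(u_t)=\zeta_t . \tag{2}$$

This is the point written $\nabla f^*(\zeta_t)$ in [6, 7], by the standard formula $\nabla f^*(s)=\operatorname{argmax}_z\{\langle s,z\rangle-f(z)\}$ [12, Lemma 6].

The target gap and the relative distance to the target are

$$G_t=\operatorname{Gap}_\lambda(\beta_t,\theta_t),\qquad \rho_t=1-\frac{\lambda}{\lambda_t}.$$

The stopping rule of [7] monitors the optimization error

$$\mathcal E_t=\frac{\lambda}{\lambda_t}\operatorname{Gap}_{\lambda_t}(\beta_t,\theta_t)+\Big(1-\frac{\lambda}{\lambda_t}\Big)\Delta_t,\qquad\text{where }\Delta_t=f(X\beta_t)-f(u_t). \tag{3}$$

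## 3 Linear Rate with a Tilted Loss

This section states the results, and the Appendix contains their complete proofs.

Evaluating the dual objective at $\theta_t$ amounts to minimizing a tilt of $f$. At the parameter $\lambda_t$, the minimizer is $u_t$. If we move to the parameter $\lambda$ but keep the old minimizer, we obtain $\mathcal E_t$ in place of $G_t$.

**Lemma 1 (Tilted loss).** *Let $h_t(z)=f(z)+\lambda\langle\theta_t,z\rangle$ and $R_t=h_t(u_t)-\inf h_t$. Then*

$$G_t=\mathcal E_t+R_t\qquad\text{and}\qquad\nabla h_t(u_t)=\rho_t\zeta_t .$$

The two terms can now be treated separately. The stopping rule contracts $\mathcal E_t$ up to a tolerance $\epsilon_t$. The choice of the next parameter contracts $R_t$ with $\epsilon_t$ to spare. The tolerances cancel in the sum.

**Proposition 1 (Linear convergence).** *Let $f$ satisfy* (A), *let $r\in[0,1]$, and let $\epsilon_0,\dots,\epsilon_{T-1}$ be real numbers. Suppose that, for $t=0,\dots,T-1$,*

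$$f(X\beta_{t+1})\le f(X\beta_t), \tag{4}$$

$$\mathcal E_{t+1}\le(1-r)\,\mathcal E_t+\epsilon_t, \tag{5}$$

$$\Big(\frac{\nu}{\mu}\Big)^2\rho_{t+1}^2\|g_t\|^2\le(1-r)\,\rho_t^2\|\zeta_t\|^2-2\nu\epsilon_t . \tag{6}$$

*Then*

$$\operatorname{Gap}_\lambda(\beta_T,\theta_T)\le(1-r)^T\operatorname{Gap}_\lambda(\beta_0,\theta_0).$$

**Remark 1 (The original statement).** The most general form of the theorem, in the appendix of [7], has the same conclusion. It assumes $r\in[0,\mu/\nu]$, conditions (4) and (5), and

$$\Big(\frac{\alpha_t\nu}{\lambda_t\mu}\Big)^2\rho_{t+1}^2\le\Big(1-r\frac\nu\mu\Big)\rho_t^2-\frac{2\nu\epsilon_t}{\|\zeta_t\|^2}. \tag{7}$$

The explicit update of $\lambda_{t+1}$ in [7, Proposition 1] is the equality case of (7). Multiply (7) by $\|\zeta_t\|^2$, and use $(\alpha_t/\lambda_t)\zeta_t=g_t$ and $1-r\nu/\mu\le1-r$. This gives (6), so Proposition 1 contains both forms of the theorem.

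### 3.1 Relation to Earlier Arguments

The error $\mathcal E_t$ and the quadratic bounds on $G_t-\mathcal E_t$ are due to [6, Lemma 1], where they come from expanding $f^*$ around $\zeta_t$. The way we use (4) to compare consecutive gradients is taken from [7]. Tilting a function before minimizing its quadratic bounds is a classical device; see the proof of [8, Theorem 2.1.5]. It is also a step in the proof of the duality between smoothness and strong convexity in [12]. The quantity $R_t$ is a Fenchel–Young loss in the sense of [2]. A decomposition of the gap into such losses, at a single parameter, appears in [1].

The simplification has two sources. First, Lemma 1 shows that the warm start bound and the gradient inequality, which are separate ingredients in [7], are the same inequality for different tilts. Lemma 1 itself only requires evaluating an affine function at two points.

Second, we contract $R_t$ directly instead of estimating $G_{t+1}-G_t$. The route through the difference needs both a lower and an upper bound on $G_t-\mathcal E_t$ at the same step, and the ratio of these bounds produces the term $r\nu/\mu$ in (7). In passing from $t$ to $t+1$, we only bound $R_t$ from below and $R_{t+1}$ from above.

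### 3.2 Sharpness of the Grid Condition

Our proof uses the gradient inequality four times per step, twice with $\mu$ and twice with $\nu$. This accounts for the factor $(\nu/\mu)^2$ in (6). All four uses can be asymptotically tight at once, which gives the following complement. It is not needed for Proposition 1.

**Proposition 2 (Sharp constant).** *Let $0<\mu\le\nu$, $r\in(0,1)$ and $C<(\nu/\mu)^2$. Proposition 1 becomes false if $(\nu/\mu)^2$ is replaced by $C$ in* (6), *already for $T=1$, $\epsilon_0=0$ and $\Omega=\|\cdot\|_1$.*

## 4 Discussions

The proof explains why the rate depends on neither the design matrix nor the regularizer. For a fixed pair $(\beta_t,\theta_t)$, both enter the gap only through terms that are affine in the parameter, and $\mathcal E_t$ accounts for those terms exactly. The remainder depends only on the loss and its tilts.

Like the original theorem, Proposition 1 counts subproblems and not solver iterations. A larger $r$ makes the stopping rule more demanding, so the wider range of $r$ does not by itself reduce computation time. Proposition 2 concerns arbitrary inexact iterates, and a particular solver may allow a better constant.

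## 5 Appendix

We first recall the textbook gradient inequality [8], whose upper half is the Polyak–Łojasiewicz inequality [9].

**Lemma 2.** *If $f$ satisfies* (A), *then for every tilt $h$ of $f$ and every $u\in\mathbb R^n$,*

$$\frac{\|\nabla h(u)\|^2}{2\nu}\le h(u)-\inf h\le\frac{\|\nabla h(u)\|^2}{2\mu}.$$

*Proof.* Linear terms cancel in the middle of (A). Hence, for every $d\in\mathbb R^n$,

$$\langle\nabla h(u),d\rangle+\frac\mu2\|d\|^2\le h(u+d)-h(u)\le\langle\nabla h(u),d\rangle+\frac\nu2\|d\|^2 .$$

Take the infimum over $d$ in all three members and change signs. ∎

**Lemma (cf. Lemma 1).** *We have $G_t=\mathcal E_t+R_t$ and $\nabla h_t(u_t)=\rho_t\zeta_t$.*

*Proof.* By the definition of $f^*$,

$$\operatorname{Gap}_\gamma(\beta_t,\theta_t)=f(X\beta_t)+\gamma\big[\Omega(\beta_t)+\Omega^*(X^\top\theta_t)\big]-\inf_z\{f(z)+\gamma\langle\theta_t,z\rangle\}.$$

For $\gamma\in\mathbb R$, let $\ell(\gamma)$ be the right-hand side with the infimum replaced by the value at $z=u_t$. Then $G_t=\ell(\lambda)+R_t$.

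The function $\ell$ is affine, with $\ell(0)=\Delta_t$ and, by (2), $\ell(\lambda_t)=\operatorname{Gap}_{\lambda_t}(\beta_t,\theta_t)$. Thus (3) says that $\ell(\lambda)=\mathcal E_t$. Finally, (2) and (1) give $\nabla h_t(u_t)=\zeta_t+\lambda\theta_t=\rho_t\zeta_t$. ∎

**Proposition (cf. Proposition 1).** *If* (A) *holds, $r\in[0,1]$, and* (4)–(6) *hold for $t=0,\dots,T-1$, then $G_T\le(1-r)^TG_0$.*

*Proof.* Since $\alpha_{t+1}\ge\lambda_{t+1}$ and $\inf f=0$, Lemma 2 for $f$ and condition (4) give

$$\|\zeta_{t+1}\|^2\le\|g_{t+1}\|^2\le2\nu f(X\beta_{t+1})\le2\nu f(X\beta_t)\le\frac\nu\mu\|g_t\|^2 .$$

Now apply, in this order, Lemma 2 for $h_{t+1}$ at $u_{t+1}$, the line above, condition (6) divided by $2\nu$, and Lemma 2 for $h_t$ at $u_t$:

$$R_{t+1}\le\frac{\rho_{t+1}^2\|\zeta_{t+1}\|^2}{2\mu}\le\frac{\nu\rho_{t+1}^2\|g_t\|^2}{2\mu^2}\le(1-r)\frac{\rho_t^2\|\zeta_t\|^2}{2\nu}-\epsilon_t\le(1-r)R_t-\epsilon_t .$$

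Adding (5) and using Lemma 1 gives $G_{t+1}\le(1-r)G_t$. Since $1-r\ge0$, the claim follows by induction. ∎

This completes the proof of the main theorem. It remains to prove the complement from Section 3.2.

**Proposition (cf. Proposition 2).** *Let $r\in(0,1)$ and $C<(\nu/\mu)^2$. There is an $\ell_1$-regularized instance with $T=1$ and $\epsilon_0=0$ that satisfies* (A), (4), (5), *and* (6) *with $C$ in place of $(\nu/\mu)^2$, and for which $G_1>(1-r)G_0$.*

*Proof.* Put $\kappa=\nu/\mu$. Increasing $C$ only strengthens the modified condition (6), so we may assume $1-r<C<\kappa^2$. Choose $a>0$ with $C/\kappa<a^2<\kappa$.

Take $n=1$, $p=2$, $X=(1,\,0)$ and $\lambda=1+a$. Let $f$ be the continuously differentiable function with $f(0)=f'(0)=0$ whose second derivative equals $\mu,\nu,\mu,\nu$ on the respective intervals

$$(-\infty,-a/\nu),\qquad(-a/\nu,0),\qquad(0,1/\mu),\qquad(1/\mu,\infty).$$

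It satisfies (A) and $\inf f=0$, with $f'(1/\mu)=1$ and $f'(-a/\nu)=-a$.

For $\rho_0\in(0,1)$, set $\rho_1=\rho_0\sqrt{(1-r)/C}$ and $\lambda_t=\lambda/(1-\rho_t)$, so that $\lambda_0>\lambda_1>\lambda$. Let $\beta_t=(z_t,b_t)$, where $b_0,b_1\ge0$ will be chosen last, and where $z_0>1/\mu$ and $z_1<-a/\nu$ are defined by

$$g_0=f'(z_0)=\frac{\lambda_0}{\lambda},\qquad g_1=f'(z_1)=-\frac{a\lambda_1}{\lambda}.$$

Since $|g_t|<\lambda_t$, the usual rescaling is $\alpha_t=\lambda_t$. Hence $\zeta_t=g_t$ and $u_t=z_t$, and the modified condition (6) holds with equality.

The tilts are $h_0(z)=f(z)-z$ and $h_1(z)=f(z)+az$, with minimizers $1/\mu$ and $-a/\nu$. Between its minimizer and $z_t$, the function $h_t$ is quadratic, with second derivative $\nu$ for $t=0$ and $\mu$ for $t=1$. Therefore

$$R_0=\frac{\rho_0^2g_0^2}{2\nu},\qquad R_1=\frac{\rho_1^2g_1^2}{2\mu}.$$

As $\rho_0\to0$, we have $z_0\to1/\mu$ and $z_1\to-a/\nu$, so

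$$f(z_1)-f(z_0)\to\frac{a^2}{2\nu}-\frac1{2\mu}<0,\qquad\frac{R_1}{(1-r)R_0}=\frac{\kappa g_1^2}{Cg_0^2}\to\frac{\kappa a^2}{C}>1 .$$

Fix $\rho_0$ small enough that (4) holds and $R_1>(1-r)R_0$.

Neither of these facts depends on $b_0$ or $b_1$, whereas $\mathcal E_t$ equals a constant plus $\lambda b_t$. Taking $b_0$ large and then adjusting $b_1$, we obtain $\mathcal E_1=(1-r)\mathcal E_0$. Then (5) holds, and Lemma 1 gives

$$G_1-(1-r)G_0=R_1-(1-r)R_0>0 .$$

∎
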